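# Deep Locally Connected Networks with Finitely Many Channels are Directed Polymers

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional network (CNN) without pooling and the locally connected network (LCN) obtained by untying its weights converge to the same Gaussian process (GP) as the number of channels $n$ grows. We ask how deep the LCN can be before it leaves this limit. For bias-free ReLU networks, we show that the conditional variance of the LCN output is exactly the partition function of a directed polymer. On one input, a CNN leaves the GP by depth $O(n)$. An LCN on large inputs does so at depth $\Theta(n^2)$ in one spatial dimension, at depth $e^{\Theta(n)}$ in two, and never in three or more.

On a dataset there is a second, earlier threshold. For depth $L$ and two or more inputs with $d$ pixels in dimension $D\le3$, the total variation distance from the LCN to its GP has exact order $\min\{1,(1+L^{2-D/2}+L^2/d)/n\}$. The same formula holds for $D\ge4$ up to depth $\exp(n^{1/8})$.

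## 1 Introduction

The prior of a wide neural network is close to a Gaussian process, but the limit forgets some features of the architecture. Novak et al. (2019) found that weight sharing is one of them: without pooling, CNNs and LCNs have the same GP. They also observed that Monte Carlo estimates of the kernel converge faster when weights are not shared.

For fully connected networks (FCNs), the usual measure of distance from the GP is the ratio of depth to width. An LCN has no obvious width. Each neuron reads only $O(n)$ values, yet a deep layer is influenced by many independently weighted pixels. We therefore ask: **what replaces the depth-to-width ratio when weights are not shared?**

Our contributions are as follows.

1. We identify the conditional output variance of a finite LCN with the partition function of a directed polymer (§2.2.1).
2. For one input, we show that depth is replaced by the expected number of collisions of two random walks on the pixel grid. Weight sharing removes this gain (§2.2.2). We also identify the limit laws at the critical depth (§2.2.3).
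3. For several inputs, we prove matching upper and lower bounds on the total variation distance to the GP (§3). This is our main result. It concerns a nonlinear system and does not follow from polymer theory.

| Spatial dimension | Convergence in distribution | Total variation, two or more inputs |
|---|---|---|
| $D=1$ | $n^2$ | $n^{2/3}$ |
| $D=2$ | $e^{\Theta(n)}$ | $n$ |
| $D=3$ | never fails | $n^2$ |
| $D\ge4$ | never fails | not before $\exp(n^{1/8})$ |

*Table 1: Order of the depth at which the GP approximation of an LCN fails, on inputs that cover the receptive field.*

All results concern the prior of bias-free ReLU networks on locally normalized inputs. We make no claims about gradient training.

### 1.1 Related work

The GP limit is due to Neal (1996), Lee et al. (2018) and Matthews et al. (2018) for FCNs, and to Novak et al. (2019) and Garriga-Alonso et al. (2019) for CNNs. At fixed depth, rates of order $1/n$ for FCNs were obtained by Favaro et al. (2023), Trevisan (2023) and Celli & Peccati (2025). Agazzi et al. (2026) give rates for tensor programs. Celli (2026) lets the depth of an FCN with general weights grow like $(\log n)^{1/3}$ on several inputs, and reaches $L=o(n)$ for Gaussian ReLU networks on one input.

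The role of $L/n$ in FCNs was established by Hanin & Nica (2020) and Hanin (2022). Li et al. (2022) and Jakub & Nica (2023) study several inputs at large depth. Hanin & Nica also note an analogy with polymers on the complete graph of neurons, with signed weights. Our polymer has nonnegative weights and lives on the pixel lattice, so its behavior depends on dimension.

The closest work is Aitchison (2020). He derives first-order recursions in $1/n$ for the kernel variance of *linear* CNNs and LCNs, and observes in simulations that the LCN variance grows little with depth. Tamai et al. (2023) give numerical evidence that the order-to-chaos transition of finite CNNs is of directed percolation type. To our knowledge, the polymer correspondence and the thresholds in Table 1 are new.

Comets (2017) is an introduction to directed polymers. Our Theorem 2 transfers results of Bolthausen (1989), Alberts et al. (2014) and Caravenna et al. (2017a,b) to networks. Theorems 1 and 3 are proved directly.

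## 2 Finite LCNs are directed polymers

### 2.1 Preliminaries

**General setup.** Filters are indexed by $\beta\in\{-k,\dots,k\}^D$, where $k,D\ge1$, and $v_\beta=(2k+1)^{-D}$. The pixel set $\Lambda$ is one of the following:

- a discrete torus of side at least $2k+1$ with $d$ pixels, which corresponds to circular padding;
- the lattice $\mathbb Z^D$, with $d=\infty$, which corresponds to valid padding on an input that covers the receptive field.

**Weights and activations.** Let $\phi(z)=\max(z,0)$ and $y^0(x)=x$. The input has $n^0$ channels, and $n^1=\dots=n^L=n$. For $0\le l\le L$,

$$z^l_{i,\alpha}(x)=\sum_{j,\beta}\omega^l_{ij,\alpha,\beta}\,y^l_{j,\alpha+\beta}(x),\qquad y^{l+1}=\phi(z^l),\qquad \omega^l_{ij,\alpha,\beta}\sim\mathcal N(0,2v_\beta/n^l).\tag{1}$$

In an LCN all weights are independent. In a CNN they are shared across $\alpha$ and otherwise independent. The output is $f(x)=z^L_{1,0}(x)$. Changing the factor $2$ would only rescale it. Networks are LCNs unless stated otherwise.

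**Local covariance.** For a set $\mathcal X$ of $m$ inputs, define the $m\times m$ matrices

$$Q^l_\alpha(x,x')=\frac2{n^l}\sum_{j,\beta}v_\beta\,y^l_{j,\alpha+\beta}(x)\,y^l_{j,\alpha+\beta}(x').\tag{2}$$

These are the blocks $[\mathcal A(K^l)]_{\alpha,\alpha}$ of Novak et al. (2019). As $n\to\infty$ they converge to deterministic matrices $\Sigma^l_\alpha$, which are the same for both architectures. The GP is $\mathcal N(0,\Sigma^L_0)$.

**Inputs.** We assume that patches are normalized, and that patches of different inputs are not nearly parallel. Thus, for some $\kappa\in(0,1]$ and every $\alpha$,

$$Q^0_\alpha(x,x)=1,\qquad |Q^0_\alpha(x,x')|\le1-\kappa\quad(x\ne x').\tag{3}$$

Positive constants $c,C$, and those implied by $\asymp$, depend only on $k,D,m,\kappa$.

**The filter walk.** Let $(Ph)_\alpha=\sum_\beta v_\beta h_{\alpha+\beta}$. Let $X_t$ be the random walk from $0$ with transition operator $P$, and let $p_t$ be its law. Put

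$$r_t=\sum_\alpha p_t(\alpha)^2\asymp t^{-D/2}+\frac1d,\qquad R_L=\sum_{t=1}^Lr_t.\tag{4}$$

The estimate is proved in Appendix A. The number $R_L$ is the expected number of collisions of two independent walks. On $\mathbb Z^D$ it has order $\sqrt L$ for $D=1$, order $\log(1+L)$ for $D=2$, and order $1$ for $D\ge3$.

### 2.2 Correspondence between LCNs and directed polymers

#### 2.2.1 A layer multiplies each local variance by an independent factor

Let $\mathcal F_l$ be generated by $\omega^0,\dots,\omega^{l-1}$. Given $\mathcal F_l$, the vectors $z^l_{i,\alpha}\sim\mathcal N(0,Q^l_\alpha)$ are independent over both channels and pixels.

Fix $x$ and write $a^l_\alpha=Q^l_\alpha(x,x)$. Then $z^l_{i,\alpha}(x)=(a^l_\alpha)^{1/2}g^l_{i,\alpha}$ with i.i.d. standard normal $g^l_{i,\alpha}$, drawn afresh where $a^l_\alpha=0$. Since $\phi$ is homogeneous,

$$a^{l+1}=P(\xi^la^l),\qquad \xi^l_\alpha=\frac2n\sum_{i=1}^n\phi(g^l_{i,\alpha})^2.\tag{5}$$

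The $\xi^l_\alpha$ are i.i.d. with mean $1$ and variance $5/n$. Iterating gives

$$f(x)=\sqrt{Z_L}\,g,\qquad Z_L\equiv a^L_0=\mathbb E_X\prod_{t=1}^L\xi^{L-t}_{X_t},\tag{6}$$

where $g$ is an independent standard normal and $\mathbb E_X$ averages over the walk. This $Z_L$ is the partition function of a directed polymer in $D+1$ dimensions. Its conditional expectation given the top $l$ layers of $\xi$ has the law of $Z_l$.

#### 2.2.2 The collision count takes the place of depth

Expanding the product, with $t_0=0$ and $\alpha_0=0$, gives

$$Z_L=1+\sum_{j\ge1}\ \sum_{0<t_1<\dots<t_j\le L}\ \sum_{\alpha_1,\dots,\alpha_j}\ \prod_{i=1}^jp_{t_i-t_{i-1}}(\alpha_i-\alpha_{i-1})\,(\xi^{L-t_i}_{\alpha_i}-1).\tag{7}$$

The terms are orthogonal, so

$$5R_L/n\le\operatorname{Var}Z_L\le\sum_{j\ge1}(5R_L/n)^j.\tag{8}$$

**Theorem 1.** For all $n,L\ge1$ and $x\in\mathcal X$, the LCN satisfies
$$d_{\rm TV}\big(f(x),\mathcal N(0,1)\big)\asymp\min\{1,R_L/n\}.$$
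For the CNN with $L\ge2$, this distance is at least $c\min\{1,L/n\}$.

#### 2.2.3 The law at the critical depth depends on dimension

**Theorem 2.** Let $\Lambda=\mathbb Z^D$. In (i) and (ii), let $n\to\infty$ with $5R_L/n\to\tau\in(0,\infty)$.

(i) If $D=1$, then $Z_L$ converges in law to $\mathcal Z(1,0)$, where
$$\partial_t\mathcal Z=\tfrac12\partial_y^2\mathcal Z+(\sqrt\pi\,\tau)^{1/2}\mathcal Z\dot W,\qquad\mathcal Z(0,\cdot)=1,$$
and $\dot W$ is space-time white noise. Thus $\log\mathcal Z$ solves the KPZ equation.

(ii) If $D=2$ and $\tau<1$, then $Z_L$ converges in law to $e^{sg-s^2/2}$, where $s^2=-\log(1-\tau)$. If $\tau\ge1$, then $Z_L\to0$ in probability.

(iii) If $D\ge3$ and $n>5R_\infty$ is fixed, then $Z_L$ converges in law as $L\to\infty$. The limit has mean $1$ and variance $5R_\infty/(n-5R_\infty)$. For $3\times3\times3$ filters, every $n\ge1$ qualifies.

For $3\times3$ filters, $r_t\sim3/(8\pi t)$. The transition in (ii) therefore occurs at $\log L\sim8\pi n/15$.

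## 3 From one input to a dataset

For convergence in distribution, additional inputs do not move the threshold.

**Corollary 1.** Along any sequence of LCNs and datasets with $k,D,m,\kappa$ fixed, the bounded Lipschitz distance between $f(\mathcal X)$ and $\mathcal N(0,\Sigma^L_0)$ tends to $0$ if and only if $R_L/n\to0$.

At large depth this is a weak statement. Under the GP, $f(x)-f(x')$ has size about $3\pi/L$, so the differences between inputs vanish in the bounded Lipschitz metric. Total variation is invariant under rescaling and still detects them.

**Theorem 3.** Let $m\ge2$ and
$$\varepsilon=\frac1n\Big(1+L^{2-D/2}+\frac{L^2}d\Big).\tag{9}$$
If $D\le3$, then for all $n,L\ge1$,
$$d_{\rm TV}\big(f(\mathcal X),\mathcal N(0,\Sigma^L_0)\big)\asymp\min\{1,\varepsilon\}.$$
If $D\ge4$, the lower bound holds for all $n,L$, and the upper bound holds for $L\le\exp(n^{1/8})$.

Informally, the exponent arises as follows. The first layers give two inputs slightly different norms, with an independent discrepancy of size $n^{-1/2}$ at each pixel. A homogeneous nonlinearity never corrects this discrepancy. Only spatial averaging reduces it, leaving a variance of order $r_L/n$ at the output. The GP fails once this variance reaches $L^{-2}$, the scale on which the GP separates the inputs. Appendices D and E give the proof.

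## 4 Discussion

### 4.1 Weight sharing slows Monte Carlo evaluation of the kernel

The average of $Q^L_0(x,x)$ over $M$ independent networks is an unbiased estimate of the kernel diagonal. By (8), its variance for an LCN is asymptotic to $5R_L/(nM)$ when $R_L/n\to0$. For a CNN with $2\le L\le2n$, Appendix B shows that it is at least $cL/(nM)$. On large images, the slowdown noticed by Novak et al. (2019) is therefore at least of order $L/\log L$ in this range.

### 4.2 In three dimensions, one channel carries a signal to infinite depth

The output of a bias-free ReLU CNN with fixed $n$ is zero with probability tending to $1$ as $L\to\infty$, because some layer eventually has only negative weights. By Theorem 2(iii), a one-channel $3\times3\times3$ LCN has a nondegenerate limit of variance $1$. The two architectures have the same GP at every depth.

### 4.3 The joint bound transfers to posteriors

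Suppose labels are generated from $f(\mathcal X)$ through any likelihood. Under the LCN and GP priors, the joint laws of labels and outputs are at the distance given in Theorem 3. Averaged over labels drawn from either model, the distance between the two posteriors is at most twice this. The bound does not deteriorate as the observation noise tends to zero.

## 5 Conclusion

Removing weight sharing leaves the GP unchanged but alters the range of depths that it describes. For an LCN this range depends on spatial dimension, through the collision count $R_L$ for one input and also through $L^2r_L$ for a dataset. We have not determined whether the upper bound of Theorem 3 holds at all depths when $D\ge4$. Biases, other nonlinearities and unnormalized inputs also remain open.

## References

- Agazzi, Mosig García & Trevisan (2026). Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290.
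- Aitchison (2020). Why bigger is not always better: on finite and infinite neural networks. *ICML*.
- Alberts, Khanin & Quastel (2014). The intermediate disorder regime for directed polymers in dimension 1+1. *Ann. Probab.* 42.
- Bolthausen (1989). A note on the diffusion of directed polymers in a random environment. *Comm. Math. Phys.* 123.
- Caravenna, Sun & Zygouras (2017a). Polynomial chaos and scaling limits of disordered systems. *J. Eur. Math. Soc.* 19.
- Caravenna, Sun & Zygouras (2017b). Universality in marginally relevant disordered systems. *Ann. Appl. Probab.* 27.
- Celli (2026). Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539.
- Celli & Peccati (2025). Entropic bounds for conditionally Gaussian vectors and applications to neural networks. arXiv:2504.08335.
- Chatterjee (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* 47.
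- Cho & Saul (2009). Kernel methods for deep learning. *NeurIPS*.
- Comets (2017). *Directed Polymers in Random Environments*. Springer.
- Favaro, Hanin, Marinucci, Nourdin & Peccati (2023). Quantitative CLTs in deep neural networks. arXiv:2307.06092.
- Garriga-Alonso, Rasmussen & Aitchison (2019). Deep convolutional networks as shallow Gaussian processes. *ICLR*.
- Hanin (2022). Random fully connected neural networks as perturbatively solvable hierarchies. arXiv:2204.01058.
- Hanin & Nica (2020). Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.* 376.
- Hayou, Doucet & Rousseau (2019). On the impact of the activation function on deep neural networks training. *ICML*.
- Jakub & Nica (2023). Depth degeneracy in neural networks. arXiv:2302.09712.
- Lee, Bahri, Novak, Schoenholz, Pennington & Sohl-Dickstein (2018). Deep neural networks as Gaussian processes. *ICLR*.
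- Li, Nica & Roy (2022). The neural covariance SDE. *NeurIPS*.
- Matthews, Rowland, Hron, Turner & Ghahramani (2018). Gaussian process behaviour in wide deep neural networks. *ICLR*.
- Mossel, O'Donnell & Oleszkiewicz (2010). Noise stability of functions with low influences. *Ann. of Math.* 171.
- Neal (1996). *Bayesian Learning for Neural Networks*. Springer.
- Novak, Xiao, Lee, Bahri, Yang, Hron, Abolafia, Pennington & Sohl-Dickstein (2019). Bayesian deep convolutional networks with many channels are Gaussian processes. *ICLR*. arXiv:1810.05148.
- Rio (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22.
- Tamai, Okubo, Duy, Natori & Todo (2023). Universal scaling laws of absorbing phase transitions in artificial deep neural networks. arXiv:2307.02284.
- Trevisan (2023). Wide deep neural networks with Gaussian weights are very close to Gaussian processes. arXiv:2312.11737.

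# Appendices

## A Setup and preliminary lemmas

For a random field, $\|\cdot\|_q$ denotes the supremum of the $L^q$ norms over pixels and channels. We write $\langle l\rangle=l+1$.

To prove (4), note that the coordinates of the walk are independent. Each step of a coordinate has a characteristic function with $|\hat v(\theta)|\le e^{-c\theta^2}$ on $[-\pi,\pi]$, so Parseval's identity gives the upper bound. By Chebyshev's inequality there is a box $\mathcal B_t$ with
$$p_t(\mathcal B_t^c)\le1/256,\qquad|\mathcal B_t|\le C\min\{t^{D/2},d\}.$$
Cauchy–Schwarz on this box gives the lower bound.

**Lemma A.1 (Gaussian mixtures).**

(a) If $Y$ is conditionally $\mathcal N(0,I_m+M)$ given a random matrix $M$, then
$$d_{\rm TV}(Y,\mathcal N(0,I_m))\le C\big(\|\mathbb EM\|+\mathbb E\|M\|^2\big).$$

(b) If $Y=\sqrt Xg$ with $X\ge0$ independent of $g$, then $\mathbb E\min\{1,(X-1)^2\}\le C\,d_{\rm TV}(Y,g)$.

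(c) In (b), suppose that $\mathbb EX=1$ and that a conditional expectation $X'$ of $X$ satisfies $\|X'-1\|_4\le C\|X'-1\|_2$. Then
$$\mathbb E\cos Y-\mathbb E\cos g\ge c\min\{1,\operatorname{Var}X'\}.$$

Estimates of this kind appear in Favaro et al. (2023) and Celli & Peccati (2025).

*Proof.* (a) Let $\varphi$ be the standard normal density. The law $\mathcal N(0,I+M)$ is within $C\|M\|^2$ in total variation of the signed density $\big(1+\frac12(y^TMy-\operatorname{tr}M)\big)\varphi(y)$. For $\|M\|\le1/2$ this is Taylor's theorem in $L^1$, and otherwise it follows from the triangle inequality. Average over $M$.

(b) We have
$$\mathbb E(e^{-X/2}-e^{-1/2})^2=\mathbb E\big[\cos(\sqrt2Y)-2e^{-1/2}\cos Y+e^{-1}\big].$$
The function on the right is bounded and has mean zero when $Y=g$. The integrand on the left is at least $c\min\{1,(X-1)^2\}$.

(c) By Jensen's inequality, $\mathbb E\cos Y=\mathbb Ee^{-X/2}\ge\mathbb Ee^{-X'/2}$. The function $e^{-t/2}$ exceeds its tangent at $1$ by at least $c\min\{1,(t-1)^2\}$. By Paley–Zygmund, $(X'-1)^2\ge\frac12\operatorname{Var}X'$ with probability at least $c$. ∎

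We use Rio's inequality (Rio, 2009, Theorem 2.1): martingale differences $\eta_i$ satisfy $\|\sum\eta_i\|_q^2\le(q-1)\sum\|\eta_i\|_q^2$ for $q\ge2$.

**Lemma A.2 (Averaging of noise).** Let $Y^l_{i,\alpha}$ be determined by $\mathcal F_l$ and $z^l_{i,\alpha}$, and put
$$\eta^l_\alpha=\frac1n\sum_i\big(Y^l_{i,\alpha}-\mathbb E[Y^l_{i,\alpha}\mid\mathcal F_l]\big).$$
If deterministic coefficients satisfy $|\Gamma_l(\alpha')|\le K_l\,p_{j-l}(\alpha'-\alpha)$, then for $q\ge2$,
$$\Big\|\sum_{l<j}\sum_{\alpha'}\Gamma_l(\alpha')\eta^l_{\alpha'}\Big\|_q^2\le\frac{4q}n\sum_{l<j}K_l^2\,r_{j-l}\,\|Y^l\|_q^2.$$

*Proof.* Order the terms by layer, pixel and channel. By conditional independence they are martingale differences. Apply Rio's inequality. ∎

Take $Y=2\phi(z(x))^2$, so that $a^{l+1}=P(a^l+\eta^l)$. Since $\|g^2\|_q\le2q$, we have $\|Y^l\|_q\le4q\|a^l\|_q$. Hence
$$\|a^j-1\|_q\le8q^{3/2}\sqrt{R_j/n}\ \max_{l<j}\|a^l\|_q.\tag{10}$$
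By induction,
$$\|a^j-1\|_q\le16q^{3/2}\sqrt{R_j/n}\quad\text{whenever the right side is at most }1.\tag{11}$$

## B Proof of Theorem 1

**LCN.** The upper bound follows from Lemma A.1(a), (8) and $\mathbb EZ_L=1$.

For the lower bound, let $l$ be the largest integer in $[1,L]$ with $R_{l-1}\le2^{-14}n$, where $R_0=0$. By (11), $\|a^j\|_4\le2$ for $j<l$. Then (10) and (8) give
$$\|Z_l-1\|_4^2\le CR_l/n\le C\operatorname{Var}Z_l.$$
Also $R_l/n\ge\min\{2^{-14},R_L/n\}$. Apply Lemma A.1(c), conditioning on the top $l$ layers of $\xi$.

**CNN.** Given $\mathcal F_l$, we have $z^l_{i,\alpha}=\langle\mathbf g_i,\mathbf y_\alpha\rangle$. Here the $\mathbf g_i$ are independent standard Gaussian vectors, and
$$\mathbf y_\alpha=\big(\sqrt{2v_\beta/n^l}\;y^l_{j,\alpha+\beta}\big)_{j,\beta},\qquad|\mathbf y_\alpha|^2=a^l_\alpha.$$
The sequence $M_l=(P^{L-l}a^l)_0$ is a martingale from $1$ to $a^L_0$, because
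$$M_{l+1}=\frac1n\sum_iY_i,\qquad Y_i=2\sum_\alpha p_{L-l}(\alpha)\phi(z^l_{i,\alpha})^2.$$

The conditional Minkowski inequality gives $\|Y_i\|_4\le16\|M_l\|_4$. Rio's inequality and the discrete Gronwall lemma then give $\|M_l-1\|_4^2\le Cl/n$ for $l\le2n$. The same argument applies to any output layer and pixel, so $\|a^l\|_4\le C$ for $l\le2n$. Since $\mathbb Ea^l_\alpha=1$, Hölder's inequality yields $\mathbb E(a^l_\alpha)^{1/2}\ge c$.

Let $1\le l<\min\{L,2n\}$, and let $\mathbf e$ be the unit vector $(\sqrt{v_\beta/n})_{j,\beta}$. Then $\langle\mathbf y_\alpha,\mathbf e\rangle\ge0$ and
$$\mathbb E\langle\mathbf y_\alpha,\mathbf e\rangle=\pi^{-1/2}\sum_\beta v_\beta\,\mathbb E(a^{l-1}_{\alpha+\beta})^{1/2}\ge c.$$
By Cauchy–Schwarz and Gaussian integration by parts,
$$\operatorname{Var}(Y_i\mid\mathcal F_l)^{1/2}\ge\mathbb E[Y_i\langle\mathbf g_i,\mathbf e\rangle\mid\mathcal F_l]=\frac4{\sqrt{2\pi}}\sum_\alpha p_{L-l}(\alpha)\,|\mathbf y_\alpha|\langle\mathbf y_\alpha,\mathbf e\rangle\ge\sum_\alpha p_{L-l}(\alpha)\langle\mathbf y_\alpha,\mathbf e\rangle^2.$$
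Jensen's inequality gives $\mathbb E(M_{l+1}-M_l)^2\ge c/n$. Thus $\operatorname{Var}M_j\ge cj/n$ for $j=\min\{L,2n\}\ge2$. Apply Lemma A.1(c) with $X'=M_j$. ∎

## C Proof of Theorem 2

We use two published results.

**Polymer limits.** Replace the $\xi$ in (6) by i.i.d. weights $e^{bg-b^2/2}$.

- For $D=1$, if $b$ is a constant multiple of $L^{-1/4}$ with $b^2R_L\to\tau$, the conclusion of (i) holds (Alberts et al., 2014; Caravenna et al., 2017a, Theorem 3.8, for general finite-variance walks). We have rescaled space so that the walk has unit variance.
- For $D=2$, if $b^2=\tau/R_L$, the conclusion of (ii) holds (Caravenna et al., 2017b, Theorem 2.8).

**Invariance principle** (Mossel et al., 2010, Theorem 2.1). Consider multilinear polynomials of bounded degree and variance of order one, in independent standardized variables with bounded third absolute moments. The influence of a variable is the sum of the squared coefficients of the monomials containing it. If the largest influence tends to $0$, replacing the variables by standard normals changes the distribution function by $o(1)$, uniformly.

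**Parts (i) and (ii).** Assume first that $\tau<1$ if $D=2$. Both kinds of weights have variance $\nu^2=(1+o(1))5/n$, and both have bounded third absolute moments after standardization.

The degree-$j$ part of (7) has squared $L^2$ norm
$$\nu^{2j}\sum_{0<t_1<\dots<t_j\le L}\ \prod_ir_{t_i-t_{i-1}}\le(\nu^2R_L)^j.$$
For $D=1$, the bound $r_t\le Ct^{-1/2}$ and the Dirichlet integral also bound it by $(C\tau)^j/\Gamma(1+j/2)$. In both cases, truncating at a large fixed degree makes a uniformly small $L^2$ error.

In degree $j$, each influence is at most $j\nu^2(\nu^2R_L)^{j-1}$, which tends to $0$. Changing $\nu$ by a factor $1+o(1)$ changes the truncated polynomial by $o(1)$ in $L^2$. By the invariance principle, the two partition functions have the same limit.

Now let $D=2$ and $\tau\ge1$. For $\tau'<1$, choose $L'\le L$ with $5R_{L'}/n\to\tau'$. Jensen's inequality and uniform integrability give
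$$\mathbb E\sqrt{Z_L}\le\mathbb E\sqrt{Z_{L'}}\to(1-\tau')^{1/8}.$$
Let $\tau'\uparrow1$.

**Part (iii).** This is Bolthausen's (1989) argument. When layers are indexed from the top, $Z_L$ is a martingale. By (7), its variance increases to $\sum_{j\ge1}(5R_\infty/n)^j$, so it converges in $L^2$.

For $k=1$, we have $\hat v(\theta)=(1+2\cos\theta)/3$. If $|\theta|\le2\pi/3$, then $0\le\hat v\le(1-\theta^2/6)^2\le e^{-\theta^2/3}$. Otherwise $|\hat v|\le1/3$. For $D=3$ this gives
$$r_t^{1/3}=\frac1{2\pi}\int_{-\pi}^\pi\hat v^{2t}\,d\theta\le\sqrt{\frac3{8\pi t}}+\frac{9^{-t}}3\le\frac{0.39}{\sqrt t}.$$
Hence $5R_\infty\le5(0.39)^3\sum_tt^{-3/2}<1$. ∎

## D Proof of the upper bound in Theorem 3

### D.1 The recursion for two inputs

Fix $x\ne x'$. At each site $(l,\alpha)$, put $a=Q(x,x)$, $b=Q(x',x')$ and
$$A=\frac{a+b}2,\qquad S=a-b,\qquad T=\sqrt b-\sqrt a,\qquad w=\sqrt{ab}=A-\frac{T^2}2.$$
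Write $Q(x,x')=w\cos\theta$ with $\theta\in[0,\pi]$, taking $\theta=0$ if $w=0$. Let $U=2-2\cos\theta$. The conditional variance of $z(x)-z(x')$ is
$$\Delta=a+b-2Q(x,x')=T^2+wU\le4A.$$

We have $\Delta^{l+1}=P\hat\Delta^l$, where $\hat\Delta=\frac2n\sum_i\big(\phi(z_i(x))-\phi(z_i(x'))\big)^2$. The formula $2\mathbb E[\phi(z(x))\phi(z(x'))\mid\mathcal F_l]=\frac w\pi(\sin\theta+(\pi-\theta)\cos\theta)$ of Cho & Saul (2009) gives
$$\mu\equiv\mathbb E[\hat\Delta\mid\mathcal F_l]=\Delta-w\psi(U)=T^2+wF(U),\tag{12}$$
where
$$\psi(U)=\frac2\pi(\sin\theta-\theta\cos\theta),\qquad F(U)=U-\psi(U).$$
Since $\psi'(U)=\theta/\pi$, the function $\psi$ is convex, with $\psi(0)=0$ and $\psi(4)=2$. Therefore $\Delta/2\le\mu\le\Delta$. Extended by the constant $2$ beyond $4$, the function $F$ is concave, nondecreasing and $1$-Lipschitz.

Let $u^l_\alpha=2-2\Sigma^l_\alpha(x,x')$ be the GP value of $\Delta$. Then $u^{l+1}=PF(u^l)$. By monotonicity, $u^l_\alpha$ lies between the iterates $\underline u^l=F^{\circ l}(2\kappa)$ and $F^{\circ l}(4)$. Both are positive and decrease to $0$.

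As $u\to0$, we have $\psi(u)\sim\frac2{3\pi}u^{3/2}$, so $F(u)^{-1/2}-u^{-1/2}\to1/(3\pi)$. As in the FCN calculation of Hayou et al. (2019), it follows that, uniformly in $\alpha$,
$$u^l_\alpha\sim9\pi^2/l^2,\qquad\lambda^l_\alpha\equiv\psi'(u^l_\alpha)\sim3/l.\tag{13}$$
Also $u^l_\alpha\asymp\underline u^l\asymp\langle l\rangle^{-2}$ for all $l$, and $u^l_\alpha\le2$ for $l\ge1$.

We may assume that $\varepsilon$ is below a small constant, since the bound is otherwise trivial. Then $n$ is large. For $D\le3$ this forces $L\le n^2$, so $L\le\exp(n^{1/8})$ in every case.

Put $\sigma^2=R_L/n$. From (4) and (9),
$$r_t\le Cn\varepsilon\,t^{-2}\quad(t\le L),\qquad\sigma^2\le C\varepsilon,\qquad\sigma^2\le Cn^{-1/2}.\tag{14}$$
The last bound uses $L/d\le\sqrt n$, together with $\sqrt L\le n^{1/3}$ when $D=1$ and $\log L\le n^{1/8}$ when $D\ge2$.

### D.2 The two inputs do not merge

The state $\Delta=0$ is absorbing, so linearizing around $u$ requires a lower bound on $\Delta$. We obtain one from a linear process driven by the same noise.

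Let $\zeta=\hat\Delta/\mu$, with $\zeta=1$ if $\mu=0$, and define
$$V^0=u^0,\qquad V^{l+1}=P\big(\zeta^lV^lF(u^l)/u^l\big).$$
The difference $V^j-u^j$ is a sum of the noises $V^l(\zeta^l-1)$, $l<j$, with deterministic coefficients. Concavity gives $F(u^l)/u^l\le\underline u^{l+1}/\underline u^l$. Thus Lemma A.2 applies with $K_l=\underline u^j/\underline u^l$ and
$$Y=2V\big(\phi(z(x))-\phi(z(x'))\big)^2/\mu,$$
taking $Y=V$ if $\mu=0$. Since $\mu\ge\Delta/2$, we have $\|Y^l\|_q\le8q\|V^l\|_q$. The induction used for (11) shows that each of $a$, $b$ and $V/u$ is within $C_1q^{3/2}\sigma$ of $1$ in $L^q$, whenever that quantity is at most $1$.

Set $\gamma=n^{-1/20}$. The *cone* of a site $(j,\alpha)$ consists of the sites $(l,\alpha')$ with $l\le j$ and $p_{j-l}(\alpha'-\alpha)>0$. Let $\mathcal G=\mathcal G^j_\alpha$ be the event that $a$, $b$ and $V/u$ lie in $[1-\gamma,1+\gamma]$ throughout the cone.

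Take $q=(\gamma/(eC_1\sigma))^{2/3}$, which is at least $cn^{2/15}$ by (14). Markov's inequality and a union bound give
$$\mathbb P(\mathcal G^c)\le CL^{D+1}e^{-cn^{2/15}}\le(nL)^{-100},$$
because $2/15>1/8$. By Hölder's inequality and (11),
$$\|(1+A)^2\mathbf 1_{\mathcal G^c}\|_4\le C(nL)^{-12}\le C\varepsilon\langle L\rangle^{-3}.\tag{15}$$

We claim that on $\mathcal G$, the bound $\Delta\ge\frac{1-\gamma}{1+\gamma}V$ holds throughout the cone. It holds in layer $0$. Suppose it holds at some site, and put $s=\frac{1-\gamma}{1+\gamma}\frac V{uw}\le1$. By (12) and the properties of $F$,
$$\mu\ge wF(\Delta/w)\ge wF(su)\ge wsF(u)=\frac{1-\gamma}{1+\gamma}\,V\,\frac{F(u)}u.$$
Multiplying by $\zeta$ and applying $P$ proves the claim in the next layer. Consequently, at every site,
$$\mathcal E\equiv\Delta-u\ge-3\gamma u\quad\text{on }\mathcal G.\tag{16}$$

### D.3 Linearization

Define
$$h=\lambda u-\psi(u),\qquad B=w\big[\psi(U)-\psi(u)-\lambda(U-u)\big],\qquad\eta=\hat\Delta-\mu.$$
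By convexity, $B\ge0$ and $0\le h^l\le\lambda^lu^l\le C\langle l\rangle^{-3}$. Substituting $wU=\Delta-T^2$ and $w=A-T^2/2$ into (12) gives the identity
$$\mathcal E^{l+1}=P\big[(1-\lambda)\mathcal E+\eta+h(A-1)+(\lambda-h/2)T^2-B\big]^l,\qquad\mathcal E^0=0.\tag{17}$$

Solve this linear recursion and write $\mathcal E=N+H-W$, where:

- $N$ comes from the source $\eta+h(A-1)$, and $\mathbb EN=0$;
- $H$ comes from the source $(\lambda-h/2)T^2$;
- $W$ comes from the source $B$, and $W\ge0$.

The coefficient carrying a source from $(l,\alpha')$ to $(j,\alpha)$ is deterministic and nonnegative. By (13), it is at most
$$C\big(\langle l\rangle/\langle j\rangle\big)^{5/2}p_{j-l}(\alpha'-\alpha).\tag{18}$$
In particular, sources with $L^q$ norm at most $K\langle l\rangle^{-3}$ contribute at most $CK\langle j\rangle^{-2}$ in $L^q$.

### D.4 The norm mismatch and the positive part of the error

Choose $C_0$ with $u^l\le C_0\langle l\rangle^{-2}$. We prove by induction that $\|\Delta^l\|_4\le2C_0\langle l\rangle^{-2}$ for $l\le L$. Assume this for $l<j$.

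Splitting on $\mathcal G$ and using (15) gives $\|A^l\Delta^l\|_4\le C\langle l\rangle^{-2}$ for $l<j$.

We have $S^0=0$, and $S^{l+1}$ is $P$ applied to $S^l$ plus the noise of Lemma A.2 for $Y=2\phi(z(x))^2-2\phi(z(x'))^2$. Since
$$|Y|\le2|z(x)-z(x')|\,\big(|z(x)|+|z(x')|\big),$$
we have $\|Y^l\|_8^2\le C\|A^l\Delta^l\|_4$. Lemma A.2 and (14) give, for $i\le j$,
$$\|S^i\|_8^2\le C\varepsilon\sum_{l<i}(i-l)^{-2}\langle l\rangle^{-2}\le C\varepsilon\langle i\rangle^{-2}.\tag{19}$$
On $\mathcal G$ we have $T^2\le S^2$, and always $T^2\le2A$. Hence
$$\|(T^i)^2\|_4\le C\varepsilon\langle i\rangle^{-2}.\tag{20}$$

Next apply Lemma A.2 to $\eta$, with $\|Y^l\|_4\le C\|\Delta^l\|_4$ and the coefficients (18). Its contribution to $N^j$ has squared $L^4$ norm at most
$$\frac Cn\sum_{l<j}\big(\langle l\rangle/\langle j\rangle\big)^5r_{j-l}\langle l\rangle^{-4}\le C\sigma^2\langle j\rangle^{-4}.$$
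The remaining sources of $N$ and $H$ are controlled by (11) and (20). Therefore
$$\|N^j\|_4\le C\sqrt\varepsilon\,\langle j\rangle^{-2},\qquad\|H^j\|_4\le C\varepsilon\langle j\rangle^{-2}.\tag{21}$$
Since $0\le\Delta^j\le u^j+|N^j|+|H^j|$, the induction closes for small $\varepsilon$.

Thus (19)–(21) hold up to layer $L$. Because $W\ge0$, the positive part of the error satisfies $\|\mathcal E^j_+\|_4\le C\sqrt\varepsilon\,\langle j\rangle^{-2}$.

### D.5 The nonlinear remainder

We have $B^0=0$. For $l\ge1$, write $u=2-2\cos\theta_0$ with $\theta_0\le\pi/2$. Then
$$|U-u|=4\sin\frac{\theta+\theta_0}2\,\sin\frac{|\theta-\theta_0|}2\ge\frac{2\sqrt u}\pi|\theta-\theta_0|=2\sqrt u\,|\psi'(U)-\psi'(u)|.$$
Hence $B\le w(U-u)^2/(2\sqrt u)$. Since $w(U-u)=\mathcal E-T^2-(w-1)u$, on $\mathcal G$ we obtain
$$B\le C\langle l\rangle\big(\mathcal E^2+T^4+u^2(A-1)^2\big).\tag{22}$$
Off $\mathcal G$, we use $B\le4A$ and (15).

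Let $J=\max_{l\le L}\langle l\rangle^2\|\mathcal E^l\|_2$, which is finite. By (16), $\mathcal E^2\le\mathcal E_+^2+3\gamma u|\mathcal E|$ on $\mathcal G$. Combining this with (22), (11) and §D.4 gives
$$\|B^l\|_2\le C(\varepsilon+\gamma J)\langle l\rangle^{-3}.$$
By (18) and (21), $J\le C\sqrt\varepsilon+C\gamma J$. As $n$ is large, $J\le C\sqrt\varepsilon$.

Taking expectations in (22) now gives $\mathbb EB^l\le C\varepsilon\langle l\rangle^{-3}$, so $\mathbb EW^L\le C\varepsilon L^{-2}$. Since $\mathbb EN=0$, we conclude that
$$\mathbb E(L^2\mathcal E^L_0)^2\le C\varepsilon,\qquad|\mathbb E\,L^2\mathcal E^L_0|\le C\varepsilon.\tag{23}$$

### D.6 From covariances to total variation

Let $\mathcal X=\{x_1,\dots,x_m\}$. Total variation is unchanged if we pass to the coordinates $f(x_1)$ and $L(f(x_i)-f(x_1))$, $i\ge2$. Their conditional covariance has entries
$$Q_{11},\qquad\frac L2(Q_{ii}-Q_{11}-\Delta_{1i}),\qquad\frac{L^2}2(\Delta_{1i}+\Delta_{1j}-\Delta_{ij}),$$
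where subscripts now refer to inputs. By (8), (19), (23) and $\mathbb EQ_{ii}=1$, each entry differs from its GP value by a variable whose mean and second moment are $O(\varepsilon)$. Lemma A.1(a) finishes the proof, provided the transformed GP covariance is at least $cI$.

By (13), that covariance converges uniformly, as $L\to\infty$, to the positive definite matrix $\operatorname{diag}\big(1,\frac{9\pi^2}2(I+\mathbf 1\mathbf 1^T)\big)$. It remains to treat bounded $L$.

The matrix $\Sigma^{l+1}$ is the $P$-average of an entrywise function of $\Sigma^l$. This function has value $1/\pi$ at $0$ and derivative $\frac12+\frac1\pi\arcsin\rho$. Its Taylor coefficients are therefore nonnegative, the even ones are positive, and the linear one is $1/2$.

By (3) and diagonal dominance, a sufficiently high even Hadamard power of $Q^0_\alpha$ is at least $I/2$. The Schur product theorem gives $\Sigma^1_\alpha\succeq cI$, and then $\Sigma^L_\alpha\succeq c2^{-L}I$. ∎

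## E Proof of the lower bound in Theorem 3

Let $\mathsf d$ be the distance in the theorem. Theorem 1 gives $\mathsf d\ge c/n$. For the other two terms, fix two inputs and use the notation of §D.1 at the output site. No restriction on $\varepsilon$ or $L$ is needed here.

**A small distance forces a small mismatch.** Under the GP, both variables
$$\frac1{\sqrt2}\Big(\frac{f(x)+f(x')}{\sqrt{4-u}}\pm\frac{f(x)-f(x')}{\sqrt u}\Big)$$
are standard normal. In the network, their conditional variances differ by $2S/\sqrt{u(4-u)}$. Applying Lemma A.1(b) to them and to $f(x')$ gives
$$\mathbb E\min\{1,S^2/u\}+\mathbb E\min\{1,(b-1)^2\}\le C\mathsf d.$$
For $0<\delta\le\sqrt u$, the event $\mathcal H=\{b\ge1/4,\ |S|\le\delta/16\}$ therefore satisfies
$$\mathbb P(\mathcal H^c)\le C\,\mathsf d\,u/\delta^2.\tag{24}$$

**The mismatch cannot be that small.** We use a perturbation argument in the spirit of Chatterjee (2019). Take the box $\mathcal B=\mathcal B_L$ from Appendix A and set
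$$\delta^2=\min\Big\{u,\ \frac\kappa{8n|\mathcal B|}\Big\}.$$
Multiply $z^0_{i,\alpha}(x')$ by $1+\delta$ for all $i$ and all $\alpha\in\mathcal B$, and run the remaining layers with the same weights. Denote the resulting output quantities by $\tilde b$ and $\tilde T$.

The pairs $(z^0_{i,\alpha}(x),z^0_{i,\alpha}(x'))$ are independent Gaussian vectors with unit variances and correlations $|\rho|\le1-\kappa$. The relative entropy of a modified pair with respect to the original is
$$\delta-\log(1+\delta)+\frac{\delta^2}{2(1-\rho^2)}\le\frac{\delta^2}\kappa.$$
By Pinsker's inequality,
$$d_{\rm TV}(\tilde T,T)\le\sqrt{n|\mathcal B|\delta^2/(2\kappa)}\le1/4.$$

Had we multiplied at every pixel, homogeneity would have replaced $b$ by $(1+\delta)^2b$. Let $\Delta_*$ be the quantity $\Delta$ for the partially and fully rescaled signals. Then $\mathbb E\Delta_*^1=\delta^2P\mathbf 1_{\mathcal B^c}$. Formula (12) holds for any two signals, so $\mathbb E\Delta_*^{l+1}\le P\,\mathbb E\Delta_*^l$ for $l\ge1$. Hence
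$$\mathbb E\big(\sqrt{\tilde b}-(1+\delta)\sqrt b\big)^2\le\mathbb E\Delta^L_{*,0}\le\delta^2p_L(\mathcal B^c)\le\delta^2/256.$$
With probability at least $3/4$, we thus have $\tilde T\ge T+\delta\sqrt b-\delta/8$.

On $\mathcal H$, we have $|T|\le|S|/\sqrt b\le\delta/8$ and $\delta\sqrt b\ge\delta/2$. It follows that
$$\mathbb P(\tilde T\ge\delta/4)\ge3/4-\mathbb P(\mathcal H^c),\qquad\mathbb P(T\ge\delta/4)\le\mathbb P(\mathcal H^c).$$
These two probabilities differ by at most $1/4$, so $\mathbb P(\mathcal H^c)\ge1/4$. By (24) and $u\asymp L^{-2}$,
$$\mathsf d\ge c\,\frac{\delta^2}u\ge c\min\Big\{1,\ \frac{L^{2-D/2}+L^2/d}n\Big\}.\qquad∎$$

## F Proof of Corollary 1

The lower bound in Theorem 1 was witnessed by the bounded Lipschitz function $\cos$. This proves necessity.

Conversely, suppose that $R_L/n\to0$, so that $n\to\infty$. Along subsequences with bounded $L$, Theorem 3 applies. We may therefore assume $L\to\infty$.

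Fix $u_*\in(0,2]$ and let $\lambda_*=\psi'(u_*)$. By (12) and convexity,
$$\mu\le(1-\lambda_*)\Delta+\lambda_*(T^2+u_*A).$$
Since $T^2\le2(a-1)^2+2(b-1)^2$, iterating and using (8) gives
$$\mathbb E\Delta^L_0\le4(1-\lambda_*)^L+CR_L/n+u_*.$$
As $u_*$ is arbitrary, $f(x)-f(x')\to0$ in $L^2$ for every pair of inputs. The same holds under the GP by (13). By Theorem 1, both vectors converge in law to $(g,\dots,g)$. ∎
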